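# Forget at the Merge: When Rewire-Robustness Makes Reactive Reinforcement Learning Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewire-robustness is a weakening of $q_\star$-realizability under which an optimal reactive policy can be learned in the limit. We study when it can be learned efficiently, and what happens when the condition holds only approximately. Suppose that features are not revisited and that the learner can start an episode in each feature. We give an algorithm whose running time is polynomial in the numbers of features and actions and in the inverse accuracy. It competes with every reactive policy, up to an error linear in that policy's *rewiring regret*. In particular, it solves every such rewire-robust environment with a unique optimal policy. It needs no action gap, no coverage of the hidden states, and no bound on their number. Neither of the two suppositions can be dropped. Revisits make learning exponentially hard, and without restarts a construction from low-degree polynomials rules out even quasi-polynomial sample complexity.

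## 1 Introduction

An agent that sees the world through features generally faces a non-Markov problem. Finding the best *reactive* policy, which maps the current feature to an action, is then NP-hard (Littman, 1994). The usual remedy is to assume that the features determine the optimal values.

Eberhard, Vernade and Muehlebach (2026) found a weaker condition. An environment is *rewire-robust* if the optimal policies obtained after changing the hidden states through which features are entered remain optimal in the original environment. Under this condition, their Committed Q-learning algorithm converges to an optimal reactive policy. The guarantee is asymptotic, and they leave open whether the condition has a useful approximate version.

A small example shows the difficulty. A *relay* consists of $m$ features in a row, and the episode starts in a uniformly random one. The initial hidden state is *strong* in the first feature and *weak* in the others. The action `go` carries a strong state to the next feature, pays $1$ at the end of the row, and terminates in a weak state. The action `stop` always terminates, and pays $2^{2-m}$ in the first feature.

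Always going earns $1/m$ and is within $2^{2-m}$ of optimal in every rewiring. However, under any behavior policy, at most half of the entrances into each later feature are strong. Committed Q-learning therefore values the first `go` at no more than $2^{1-m}$, and it learns to stop. An exponentially small violation of robustness costs almost the entire return.

Our starting point is that ties carry information. Suppose two actions look equally good and lead into a feature $y$ by different routes. A rewiring could send one route to the best entrance of $y$ and the other to an ordinary entrance. Robustness thus implies that no entrance of $y$ is much better than an ordinary one, *including entrances that the learner has never seen*. At such a *merge*, the past can be forgotten. Between merges, the destination of a path nearly determines its actions, so polynomially many policies suffice to explore.

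We turn this observation into a polynomial-time algorithm whose loss is linear in the violation of robustness (Theorem 3.4). Three lower bounds show that its hypotheses are needed (Theorem 3.5).

## 2 Preliminaries

We use the model of Eberhard et al. (2026). An episodic environment $\mathcal E$ has a finite hidden state space $\mathcal X$, a feature map $\varphi:\mathcal X\to\mathcal Z$, and a set $\mathcal U$ of $A$ actions. The agent observes features and rewards, and the reward of a step depends on the feature reached. A reactive policy is a map $\pi:\mathcal Z\to\mathcal U$, with expected return $J(\pi)$. A finite set of stochastic options can be treated as the action set, in which case rewirings may depend on the option.

Each state-action pair that can lead into a feature $y$ from outside determines a conditional law of the state in which $y$ is entered. So does the initial distribution. Let $\mathcal S_y$ be the set of probability vectors in the linear span of these laws. Its elements are the *entrance distributions* of $y$.

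A *rewiring* replaces each of these laws, separately, by an element of $\mathcal S_y$ and changes nothing else. A *generalized* rewiring may use any distribution on $\varphi^{-1}(y)$. The environment is (generalized) *rewire-robust* if every optimal reactive policy of every (generalized) rewiring is optimal in $\mathcal E$.

An environment is *quasi-Markov* if each feature is always entered with the same law. Averaging the entrances made by a behavior policy $\pi_{\mathrm b}$ gives a quasi-Markov rewiring. Robustness to this one rewiring is called *$\pi_{\mathrm b}$-rewire-robustness*.

**Notation.** An *entrance measure* $\mu$ is a nonnegative multiple of an entrance distribution, and $|\mu|$ is its mass. A *visit* holds one action fixed until the feature changes. For a visit from $\mu$ with action $a$, let $r(\mu,a)$ be the expected reward and $P(y\mid\mu,a)$ the mass that enters $y$ next. Both are linear in $\mu$ and are the same in all rewirings.

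An *edge* $(z,a,y)$ comprises all transitions from feature $z$ to feature $y\ne z$ under action $a$. We *wire* it to $\alpha\in\mathcal S_y$ by giving all these transitions the entrance law $\alpha$. An edge left as in $\mathcal E$ is *intact*.

A *strategy* chooses the action of each visit from the observed history. In any rewiring, the law of the state on entering $y$, given that history, lies in $\mathcal S_y$ by convexity. We write $V^\pi_{\mathcal R}(\mu)$ for the value of $\pi$ from $\mu$ in a rewiring $\mathcal R$, and $V^\star_{\mathcal R}(\mu)$ for the supremum over strategies.

## 3 Main results

Our algorithm maintains a set $\mathcal A_z$ of surviving actions for each feature. It removes an action when it can simulate a rewiring in which that action is clearly worse than another.

> **Algorithm 1: Committed Elimination**
>
> **Input:** tolerance $\tau\in(0,1/2]$.
> 1. Let $\mathcal A_z$ contain all actions, for each $z$.
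> 2. Starting afresh, find merges and probes for the surviving actions (Lemma 4.4).
> 3. Choose any reactive $\hat\pi$ with $\hat\pi(z)\in\mathcal A_z$ for all $z$.
> 4. Run Tests 1 and 2 of Section 5. If some action is rejected, remove one such action and return to step 2. Otherwise, return $\hat\pi$.

We make two assumptions.

**Assumption 3.1 (No revisits).** The features are numbered $1,\dots,n$ so that every edge $(z,a,y)$ has $z<y$. Every visit ends almost surely, and its total reward has second moment at most $1$.

This covers finite-horizon problems whose features include the time step. It also allows long stays within a feature. The moment bound fixes the scale of rewards. By adding a dummy feature, we may take feature $1$ to be the start, with one state and one action, and assume $n\ge2$.

**Assumption 3.2 (Restarts).** For each feature $z$, the learner can start an episode from some fixed, unknown $\sigma_z\in\mathcal S_z$.

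A behavior policy that reaches every feature with probability at least $p$ provides restarts, at an expected cost of at most $1/p$ episodes each. Nothing is assumed about which hidden states $\sigma_z$ covers. It may miss all the states that an optimal policy uses in $z$.

We measure approximate robustness as follows.

**Definition 3.3 (Rewiring regret).** For a reactive policy $\pi$, let $\mathcal Z_\pi$ be the set of features that $\pi$ visits with positive probability in some rewiring. The *rewiring regret* of $\pi$ is
$$\eta(\pi)\doteq\sup\bigl\{V^{\pi'}_{\mathcal R}(\alpha)-V^\pi_{\mathcal R}(\alpha)\bigr\},$$
where the supremum is over rewirings $\mathcal R$, reactive policies $\pi'$, features $z\in\mathcal Z_\pi$, and $\alpha\in\mathcal S_z$.

Under Assumption 3.1, $\eta(\pi)=0$ holds exactly when $\pi$ is optimal in every rewiring (Lemma A.1).

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, there is an algorithm that, given $\varepsilon,\delta\in(0,1)$, uses $\operatorname{poly}(n,A,1/\varepsilon,\log(1/\delta))$ episodes and operations, counting a visit as one operation. With probability at least $1-\delta$, it returns a reactive policy $\hat\pi$ with*
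$$J(\hat\pi)\ \ge\ \max_\pi\bigl\{J(\pi)-C\,n^{18}A^{11}\,\eta(\pi)\bigr\}-\varepsilon,$$
*where $C$ is an absolute constant. In particular, $\hat\pi$ is $\varepsilon$-optimal whenever some policy is optimal in every rewiring.*

*Proof.* See Section 5.

If $\mathcal E$ is rewire-robust and has a unique optimal reactive policy, then that policy is optimal in every rewiring. Such a policy also exists, regardless of ties, in every $q_\star$-realizable or quasi-Markov environment. Indeed, rewiring preserves $q_\star$ in the first case and changes nothing in the second (Eberhard et al., 2026). The algorithm does not need to know $\eta$.

**What cannot be dropped.** The next result removes one hypothesis at a time.

**Theorem 3.5.** *In each case below, there are families of environments with arbitrarily large $n$, returns in $[0,1]$, and optimal reactive return at least $1/4$. Any learner whose output has expected return at least $1/8$ throughout the family needs the stated number of episodes.*

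*(a) **No restarts:** $\exp\bigl(\exp(\Omega(\sqrt{\log(nA)}))\bigr)$ episodes. Assumption 3.1 holds, the environments are generalized rewire-robust, and one policy is optimal in all rewirings.*

*(b) **Revisits:** $2^{\Omega(n)}$ episodes. Assumption 3.2 holds, $A=2$, the environments are generalized rewire-robust, and one policy is optimal in all rewirings.*

*(c) **Weaker robustness:** $2^{\Omega(n)}$ episodes. Both assumptions hold, $A=2$, and the environments are $\pi_{\mathrm b}$-rewire-robust for every behavior policy.*

*Proof.* See Appendix B.

The bound in (a) exceeds every quasi-polynomial. It separates rewire-robustness from $q_\star$-realizability, under which online learning takes polynomially many episodes (Dong et al., 2019).

## 4 Merges and probes

This section describes the exploration step, which uses no robustness. The sets $\mathcal A_z$ are fixed, and "policy" means a reactive policy with surviving actions. Put
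$$M\doteq nA,\qquad \theta\doteq M^{-4},\qquad k\doteq\lceil\log_M(1/\tau)\rceil,\qquad \gamma\doteq M^{-4k-8}.$$
Then $M^{-k}\le\tau$, $\;n\gamma\le\theta^k/128$, and $1/\gamma\le M^{12}\tau^{-4}$.

We work on the event that every number the algorithm estimates is within $\gamma$ of its true value. Lemma A.2 secures this at polynomial cost. A measure is *heavy* if its estimated mass is at least $2\gamma$, and *light* otherwise. Light measures have mass at most $3\gamma$. The heavy measures below can be sampled by rejection.

**Definition 4.1 (Merge).** A *model* at $z$ is a tuple $\alpha=(\alpha_w)_{w\ge z}$ with $\alpha_w\in\mathcal S_w$. It defines an MDP on features, started at $z$, with actions $\mathcal A_w$, rewards $r(\alpha_w,a)$, and transitions $P(\cdot\mid\alpha_w,a)$. Let $d^\rho(e)$ and $d^\rho(y)$ be the probabilities that a policy $\rho$ traverses an edge $e$ and visits a feature $y$ in this MDP. The *excess* at $y>z$ is
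$$c(y)\doteq\sum_{e\text{ into }y}\max_\rho d^\rho(e)-\max_\rho d^\rho(y)\ \ge0 .$$
If $c(y)\ge\theta/(4n)$, we call $y$ a *merge* for $z$, and $\alpha$ its *certificate*.

At most $M$ edges enter $y$. Hence, in a certificate, for every policy $\rho$ there are an edge $e$ into $y$ and a policy $\rho'$ with
$$d^{\rho'}(e)-d^\rho(e)\ \ge\ \Delta\doteq\frac{\theta}{4nM}.\tag{1}$$

Let $B$ be a set of features after $z$. An MDP *links* an action $a$ to $y\notin B$ with strength $s$ if some policy with first action $a$ reaches $y$, avoiding $B$, with probability at least $s$.

**Lemma 4.2.** *If an acyclic MDP on the features from $z$ onward links two different actions to $y$ with strength $s$, then $c(w)\ge s/n$ for some $w\notin B$ with $z<w\le y$.*

*Proof.* Let $h(w)=\max_\rho d^\rho(w)$, and let $\rho$ attain $h(y)$. One of the two linking policies, say $\rho'$, has $\rho'(z)\ne\rho(z)$. Put $D(z)=1$, and $D(w)=h(w)-d^\rho(w)\ge0$ for $w>z$. For $w>z$,
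$$D(w)+c(w)=\sum_{v,a}\bigl(h(v)-d^\rho(v)\,[\rho(v)=a]\bigr)P(w\mid v,a)\ \ge\ \sum_{v\notin B}D(v)\,P(w\mid v,\rho'(v)).$$
Unrolling this inequality along the paths of $\rho'$ that avoid $B$ gives
$$0=D(y)\ge s-\sum_{w\notin B,\ z<w\le y}c(w).\qquad\blacksquare$$

A *path* is a sequence $p=(z_0,a_0,z_1,\dots,z_m)$ of increasing features and surviving actions. Its measure $\mu_p$ is the entrance measure at $z_m$ obtained by starting $\mathcal E$ from $\sigma_{z_0}$, playing these actions, and restricting to the event that these features occur. For a set $S$ of paths with common endpoints, put $\mu_S=\sum_{p\in S}\mu_p$.

The algorithm keeps a set $B_z$ of merges for each $z$. It also keeps a *label* $L(z,y)\in\mathcal A_z$ for each $z<y$, which is its guess at the action that leads from $z$ to $y$.

**Definition 4.3 (Probes).** Let $S$ be a set of paths ending at $v$, and let $v\le z\le w<y$ and $a\in\mathcal A_w$.

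- The *extension* $S[w,a,y]$ consists of the paths that begin with a member of $S$, follow the actions $L(\cdot,w)$ until they arrive at $w$, and then traverse $(w,a,y)$.
- Its subset $S[w,a,y;z]$ consists of those that visit $z$, take an action other than $L(z,y)$ there, and avoid $B_z$.

The *probes* of level $0$ are the singletons $\{(z)\}$. The probes of level $j+1$ are the sets $S[w,a,y;z]$ with $S$ a probe of level $j$.

The level counts how often the labels have been contradicted. Successive pieces of a probe act on disjoint intervals of features, so each probe or extension is generated by a single policy. A probe has at most $M^3$ children. Altogether, there are at most $M^{3k+3}\le\tau/\gamma$ probes of level at most $k$ and extensions of probes of level below $k$.

**Lemma 4.4 (Exploration).** *In $O(n^3)$ rounds of estimation, one can find labels and sets $B_z$ such that:*

1. *every $y\in B_z$ is a merge for $z$, with a certificate that can be sampled;*
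2. *$B_z=\emptyset$ whenever $|\mathcal A_z|=1$;*
3. *every probe of level $j\le k$ has mass at most $2\theta^j$.*

*Proof.* Start with arbitrary labels and empty sets $B_z$. A label $L(z,y)$ may carry a *witness*: a model at $z$ that links it to $y$, avoiding $B_z$, with strength $3\theta/4$. Initially there are no witnesses.

In each round, estimate the masses of all probes of level at most $k$. Stop if no probe of any level $j\ge1$ has estimated mass above $\theta^j$. Otherwise choose such a probe $S'=S[w,a,y;z]$ with $j$ minimal. Let $\rho$ be the policy of its last piece, so that $\rho(z)\ne L(z,y)$.

For $z\le v\le w$, let $\mu_v$ be the measure of the paths that begin in $S$, follow $\rho$, visit $z$, avoid $B_z$, and end at $v$. For $z<v\le w$ with $v\notin B_z$,
$$|\mu_v|=\sum_{z\le v'<v}P(v\mid\mu_{v'},\rho(v')).$$
In a model made of the normalized $\mu_v$, the policy $\rho$ therefore reaches $v$ while avoiding $B_z$ with probability $|\mu_v|/|\mu_z|$. It so reaches $y$ with probability at least $|\mu_{S'}|/|\mu_z|$.

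Use $\sigma_v$ instead wherever $\mu_v$ is light or undefined. This affects the paths just counted only once they visit a light feature. The resulting model can be sampled, and it links $\rho(z)$ to $y$ with strength at least
$$\frac{|\mu_{S'}|-3n\gamma}{|\mu_S|}\ \ge\ \frac{\theta^j-4n\gamma}{\theta^{j-1}+\gamma}\ \ge\ \frac{3\theta}4 .$$

If $L(z,y)$ has no witness, set $L(z,y)=\rho(z)$ and store this model as its witness.

Otherwise we have two models that link different actions to $y$. With estimated transitions, both strengths are at least $2\theta/3$. We combine the two models. Working backward from $y$, choose at each $v>z$ the action, and the one of the two distributions, that maximize the estimated probability of reaching $y$ while avoiding $B_z$. At $z$, use the average of the two distributions.

The combined estimated MDP links both actions to $y$ with strength $\theta/3$. By Lemma 4.2, some feature outside $B_z$ has estimated excess at least $\theta/(3n)$, and hence true excess at least $\theta/(4n)$. Add it to $B_z$ with the combined model as its certificate, and discard the witnesses of all labels $L(z,\cdot)$.

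Each $B_z$ grows at most $n$ times, and at most $n$ witnesses are stored for $z$ while $B_z$ is unchanged. This bounds the number of rounds. Property 2 holds because a label at a feature with one action cannot be contradicted. ∎

Call a path $(z_0,a_0,\dots,z_m)$ *clear* if $z_j\notin B_{z_i}$ for all $i<j<m$. The probes account for almost all clear paths of every policy.

**Lemma 4.5 (Cover).** *Let $f$ be nonnegative and linear on the entrance measures of each feature, with $f(\mu)\le F|\mu|$. Suppose that $f(\mu_S)\le t|\mu_S|$ whenever $S$ is a probe of level $0$ or a heavy extension of a probe of level below $k$. Then, for every policy $\rho$ and feature $z_0$,*
$$\sum_p f(\mu_p)\le4Mt+5nF\tau,$$
*where $p$ ranges over the clear paths from $z_0$ that follow $\rho$.*

*Proof.* Take a clear path with $m\ge1$, and put $j_0=0$. Let $j_{l+1}$ be the least $j$ with $j_l<j<m$ such that $a_i\ne L(z_i,z_j)$ for some $i$ with $j_l\le i<j$.

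By minimality of $j=j_{l+1}$, the path follows $L(\cdot,z_{j-1})$ from $z_{j_l}$ to $z_{j-1}$. Since the path is clear, induction shows that its prefix ending at $z_{j_l}$ belongs to a probe of level $l$. If $j_{l+1}$ does not exist, the same reasoning places the whole path in an extension of that probe. Thus the path either lies in an extension of a probe of level below $k$, or has a prefix in a probe of level $k$.

The probes of level $j\ge1$ from $z_0$ have total mass at most $2M^{3j}\theta^j=2M^{-j}$. All levels together therefore have mass at most $3$. The extensions of a probe $S$ have total mass at most $M|\mu_S|$. Hence the trivial path and the heavy extensions contribute at most $(1+3M)t$. The light extensions contribute at most $3F\tau$.

Finally, a trajectory of $\rho$ has a prefix in a probe of level $k$ with probability at most $2M^{-k}\le2\tau$. It has at most $n$ prefixes, so the remaining paths contribute at most $2nF\tau$. ∎

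## 5 Proof of Theorem 3.4

We first define a rewiring that the learner can evaluate, with initial value $u(1)$. When no test rejects an action, $\hat\pi$ earns almost $u(1)$. The main task is to show that a policy with small rewiring regret cannot earn much more.

Call $z$ *settled* if $|\mathcal A_z|=1$, and *open* otherwise. An edge into $y$ is *cut* if it is wired to $\sigma_y$. In the *baseline* rewiring $\mathcal R_0$, edges out of open features are cut and all other edges are intact.

Let $\mu$ be an entrance measure at $z$, and let $a\in\mathcal A_z$. Run $\mathcal E$ from $\mu$ with action $a$, and continue through settled features until an open feature is entered or the episode ends. Let $g(\mu,a)$ be the expected reward of this run, and let $\nu_w(\mu,a)$ be its entrance measure at the open feature $w$. Define, by backward recursion,
$$Q^0(\mu,a)\doteq r(\mu,a)+\sum_yP(y\mid\mu,a)\,u(y),$$
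$$Q^1(\mu,a)\doteq g(\mu,a)+\sum_{w\text{ open}}\ \max_{b\in\mathcal A_w}Q^0(\nu_w(\mu,a),b),$$
$$U(\mu)\doteq\begin{cases}\max_{a\in\mathcal A_z}Q^0(\mu,a)&\text{if $z$ is open,}\\ Q^1(\mu,a)&\text{if }\mathcal A_z=\{a\},\end{cases}\qquad u(z)\doteq U(\sigma_z).$$

Backward induction gives the following interpretation.

> (∗) Let the edges $(z,a,\cdot)$ be cut if $i=0$ and intact if $i=1$, and let edges out of later features be as in $\mathcal R_0$. Then some strategy with first action $a$ has value $Q^i(\mu,a)$. No reactive policy that starts with $a$ and takes only surviving actions has a larger value. The same statements hold for $U(\mu)$ in $\mathcal R_0$.

**The tests.** Let $m_z$ be the entrance measure of $\hat\pi$ at $z$ in $\mathcal E$. The *test distributions* are the $\sigma_z$, together with the normalizations of the heavy measures among:

- the extensions of probes of level below $k$;
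- the measures $m_z$ and $\nu_w(m_z,\hat\pi(z))$.

Both tests use estimated values.

*Test 1.* For each test distribution $\alpha$ at an open feature, reject $a$ if $Q^j(\alpha,b)>Q^i(\alpha,a)+2\tau$ for some surviving $b\ne a$ and some $i,j\in\{0,1\}$.

*Test 2.* Consider each $y\in B_z$ with its certificate $\alpha$, each edge $e$ into $y$ in that model, and each test distribution $\beta$ at $y$. Stop the MDP of $\alpha$ on its first arrival at a feature $w\ge y$. Pay $u(w)$ there, except that arrival through $e$ pays $U(\beta)$. Reject any action whose optimal action value is more than $2\tau$ below the optimal value of its feature.

Test 2 corresponds to a rewiring. For any rewiring $\mathcal R$ and $\beta\in\mathcal S_y$, define $\mathcal R[\alpha,e,\beta]$ by changing the edges out of features $z,\dots,y-1$ as follows. Edges into $w<y$ are wired to $\alpha_w$, the edge $e$ is wired to $\beta$, and the rest are cut.

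The last action of a feature is never rejected, so the algorithm stops after at most $M$ removals.

Now fix a reactive policy $\pi$ with $n\eta(\pi)\le\tau$, and write $G=\mathcal Z_\pi$. By Lemma A.1, $\pi$ never leaves $G$, and for every rewiring $\mathcal R$ and entrance measure $\mu$ at a feature of $G$,
$$V^\star_{\mathcal R}(\mu)\le V^\pi_{\mathcal R}(\mu)+\tau|\mu|.\tag{2}$$

**Lemma 5.1.** *For $z\in G$, the action $\pi(z)$ is never removed.*

*Proof.* Consider the first such removal. The true gap in the rejecting test exceeds $\tau$.

In Test 1, the actions $a=\pi(z)$ and $b$ have different edges. We can wire those of $a$ according to $i$ and those of $b$ according to $j$. Then (∗) contradicts (2).

In Test 2, use $\mathcal R_0[\alpha,e,\beta]$. By (∗), a strategy attains the optimal value of the test MDP, while $\pi$ earns at most the optimal action value of the rejected action. This again contradicts (2). ∎

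From now on, consider the state of the algorithm at termination. Redefine $\pi$ outside $G$ so that it takes surviving actions everywhere. This affects neither $J(\pi)$ nor (2).

Since Test 1 passes, every test distribution $\alpha$ at an open feature satisfies
$$|Q^i(\alpha,a)-Q^j(\alpha,b)|\le6\tau\tag{3}$$
for all $i,j$ and all surviving $a,b$. The bound is $3\tau$ for $a\neq b$, and the case $a=b$ follows by comparing with another action.

Since Test 2 passes, every surviving policy is $3n\tau$-optimal in each test MDP. For a given certificate, let $\Phi(\rho)$ be the value of $\rho$ when all terminal payments are $u(w)$, which is the case $\beta=\sigma_y$. For general $\beta$, the value is $\Phi(\rho)+d^\rho(e)(U(\beta)-u(y))$. Together with (1), this gives
$$|\Phi(\rho)-\Phi(\rho')|\le3n\tau,\qquad |U(\beta)-u(y)|\le\kappa\doteq\frac{6n\tau}{\Delta}=24n^2M^5\tau\tag{4}$$
for all surviving policies $\rho,\rho'$ and all test distributions $\beta$ at the merge $y$.

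**Lemma 5.2.** *$J(\hat\pi)\ge u(1)-O(n\tau)$.*

*Proof.* Let $z$ range over the open features and feature $1$. Then $J(\hat\pi)=\sum_zg(m_z,\hat\pi(z))$, and $m_w=\sum_z\nu_w(m_z,\hat\pi(z))$ for open $w$. Applying (3) to the measures $\nu_w$ and using the linearity of $Q^0$ gives
$$\sum_zQ^1(m_z,\hat\pi(z))\le J(\hat\pi)+\sum_{w\text{ open}}Q^0(m_w,\hat\pi(w))+O(n\tau).$$
The term $z=1$ on the left is $u(1)$. By (3) for the measures $m_w$, the other terms cancel the sum on the right up to $O(n\tau)$. In both steps, the light measures contribute only $O(n^3\gamma)=O(\tau)$. ∎

Let $B\doteq G\cap\bigcup_{z\in G}B_z$. The next lemma bounds the value of every entrance of these merges, observed or not.

**Lemma 5.3 (Forgetting).** *Let $\mathcal R$ be a rewiring and $\lambda\ge\tau$. Suppose that*
$$V^\pi_{\mathcal R}(\sigma_w)\le u(w)+\lambda\ \text{ for }w\in G,\qquad V^\star_{\mathcal R}(\sigma_w)\ge u(w)-\lambda\ \text{ for all }w.$$
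*Then $V^\pi_{\mathcal R}(\beta)\le u(y)+6n\lambda/\Delta$ for all $y\in B$ and all $\beta\in\mathcal S_y$.*

*Proof.* Let $s=V^\pi_{\mathcal R}(\beta)-u(y)$, and assume $s>0$. Choose $z\in G$ with $y\in B_z$, and let $\alpha$ be the certificate. Take $e$ and $\rho'$ from (1) with $\rho=\pi$.

Start $\mathcal R[\alpha,e,\beta]$ from $\alpha_z$. The policy $\pi$ earns at most $\Phi(\pi)+\lambda+d^\pi(e)s$. Compare it with the strategy that follows $\rho'$ until it reaches a feature $w\ge y$, then follows $\pi$ if it arrived through $e$, and plays optimally otherwise. This strategy earns at least $\Phi(\rho')-\lambda+d^{\rho'}(e)s$. By (1), (2) and (4),
$$\Delta s\le\tau+2\lambda+3n\tau\le6n\lambda.\qquad\blacksquare$$

We will apply this lemma to a rewiring that is close to $\mathcal E$. Define $\mathcal R_1$ by cutting all edges into $B$, leaving all other edges out of $G$ intact, and wiring the remaining edges as in $\mathcal R_0$.

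**Lemma 5.4.** *Let $\lambda=45nM\kappa$. Then $|V^\pi_{\mathcal R_1}(\sigma_w)-u(w)|\le\lambda$ for $w\in G$, and $V^\star_{\mathcal R_1}(\sigma_w)\ge u(w)-\lambda$ for all $w$.*

*Proof.* We bound the difference between $\mathcal R_1$ and $\mathcal R_0$ by a nonnegative linear function, and then apply Lemma 4.5.

*Step 1: the error function.* Write $W=V^\pi_{\mathcal R_0}$. By (∗) and (2), $U(\mu)-\tau|\mu|\le W(\mu)\le U(\mu)$ on $G$. Lemma 5.3, applied to $\mathcal R_0$ with $\tau$ in place of $\lambda$, gives
$$W(\mu)\le(u(y)+\kappa)|\mu|\qquad\text{for all $\mu$ at }y\in B.\tag{5}$$
For $\mu$ at $z\in G$, let $W^1(\mu)$ be the value of $\pi$ when the edges $(z,\pi(z),\cdot)$ are intact and later edges are as in $\mathcal R_0$. At settled features, $W^1=W$.

At each open $z\in G$, fix a surviving action $b\ne\pi(z)$ and put
$$f'(\mu)=\bigl[W(\mu)-Q^0(\mu,b)+\tau|\mu|\bigr]+\bigl[W^1(\mu)-Q^0(\mu,b)+\tau|\mu|\bigr].$$
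Both brackets are nonnegative by (2), because the edges of $b$ can be cut whether or not those of $\pi(z)$ are. Hence $|W^1-W|\le f'$. On test distributions, (∗) and (3) give $f'\le14\tau$.

At each $y\in B$, put
$$f''(\mu)=\bigl[(u(y)+\kappa)|\mu|-W(\mu)\bigr]+(\kappa+\tau)|\mu|.$$
By (5) and $u(y)-\tau\le W(\sigma_y)\le u(y)$, we have $\bigl|\,|\mu|W(\sigma_y)-W(\mu)\bigr|\le f''(\mu)$. On test distributions, (4) gives $f''\le3\kappa+2\tau$.

Set $f'$ and $f''$ to zero at all other features, and let $f=f'+f''$. This function satisfies the hypotheses of Lemma 4.5 with $t=4\kappa$ and $F=7n+2\kappa$. The bound of that lemma is then at most $22M\kappa$.

*Step 2: telescoping.* Fix $w$. From $\sigma_w$, follow the strategy that attains $u(w)$ in $\mathcal R_0$ until $G$ is entered, and follow $\pi$ from then on. If $w\in G$, this is just $\pi$. By (2), its value in $\mathcal R_0$ is at least $u(w)-\tau$. It therefore suffices to show that its values in $\mathcal R_0$ and $\mathcal R_1$ differ by at most $44nM\kappa$.

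Generate each transition of $\mathcal R_1$ in two stages. First draw the entrance state as if edges out of $G$ were intact and the others were as in $\mathcal R_0$. Then, if the new feature $z$ is in $B$, redraw the state from $\sigma_z$. Let $\mu_z$ and $\mu'_z$ be the entrance measures before and after the second stage.

The two rewirings agree until $G$ is entered. Telescoping $W$ along the rest of the trajectory shows that the difference of the values is
$$\sum_{z\in G}\Bigl(\bigl[W^1(\mu'_z)-W(\mu'_z)\bigr]+\bigl[W(\mu'_z)-W(\mu_z)\bigr]\Bigr).$$
By Step 1, its absolute value is at most
$$\sum_{z\in G}f(\mu_z)+\sum_{z\in B}f(\mu'_z).\tag{6}$$

*Step 3: covering.* Call it a *renewal* when the state is drawn from a restart distribution. This happens at the start, after an open feature outside $G$, and at a redraw in $B$. There are at most $2n$ renewals.

Between renewals, the process follows $\pi$ along intact edges. Split each measure in (6) according to the last renewal and the path taken since then. By linearity, each renewal contributes at most $\sum_pf(\mu_p)$, summed over the paths $p$ that can follow it.

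Each such path $(z_0,\dots,z_m)$ is clear. To see this, let $i<j<m$, so that $z_j\notin B$. If $z_i\notin G$, then $z_i$ is settled and $B_{z_i}=\emptyset$. If $z_i\in G$, then $z_j\in G\setminus B$, and so $z_j\notin B_{z_i}$.

Lemma 4.5 now bounds (6) by $2n\cdot22M\kappa$. ∎

We can now finish the proof. On the edges that $\pi$ uses, $\mathcal E$ and $\mathcal R_1$ differ only at entrances to $B$. Let $m^\pi_y$ be the entrance measure of $\pi$ at $y$ in $\mathcal E$. Telescoping $V^\pi_{\mathcal R_1}$ along a trajectory of $\mathcal E$ gives
$$J(\pi)=V^\pi_{\mathcal R_1}(\sigma_1)+\sum_{y\in B}\Bigl(V^\pi_{\mathcal R_1}(m^\pi_y)-|m^\pi_y|\,V^\pi_{\mathcal R_1}(\sigma_y)\Bigr).$$
By Lemmas 5.3 and 5.4, this is at most $u(1)+\lambda+n(6n\lambda/\Delta+\lambda)$. Together with Lemma 5.2, we obtain an absolute constant $C'\ge1$ such that
$$J(\hat\pi)\ge J(\pi)-C'n^6M^{11}\tau\qquad\text{whenever }n\eta(\pi)\le\tau.\tag{7}$$

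Run Algorithm 1 for $\tau=1/2,1/4,\dots$, down to the first value $\tau_0\le\varepsilon/(2C'n^6M^{11})$. Estimate the return of each output to within $\varepsilon/4$, and keep the best.

If $n\eta(\pi)\le1/2$, one of these tolerances lies between $n\eta(\pi)$ and $\max\{2n\eta(\pi),\tau_0\}$, and (7) gives the claimed bound. If $n\eta(\pi)>1/2$, the bound is trivial because $|J|\le n$. The cost and the success probability follow from Lemma A.2. ∎

## 6 Related work

The closest work is that of Eberhard et al. (2026), from which we take rewirings, entrance spaces, quasi-Markov environments, and commitment within a feature. Their theorem allows revisits and arbitrary ties, and gives convergence in the limit under exact robustness. Theorem 3.5 shows that no algorithm has a polynomial rate in that generality. Theorem 3.4 answers their question about approximate robustness for environments without revisits.

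Earlier guarantees for state aggregation require values to be nearly constant within features (Tsitsiklis and Van Roy, 1996; Van Roy, 2006; Majeed and Hutter, 2018; Dong et al., 2019). Agarwal et al. (2020) allow an average-case aggregation error. In contrast, the rewiring regret can vanish while the values within a feature span the whole range of returns.

One can also regard the entrance state as the move of an unobserved opponent and compete with the minimax value (Tian et al., 2021). In the relay, that value is exponentially small. Results for revealing or observable POMDPs (Liu et al., 2022; Golowich et al., 2022) need observations to be informative about the hidden state, which we do not assume.

Restart distributions were used by Kakade and Langford (2002) and Bagnell et al. (2003). Their power without policy completeness has been studied by Krishnamurthy et al. (2025) and Li (2026). The guarantees in this line of work assume coverage of the states, whereas Assumption 3.2 concerns only features.

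Several of our tools are standard, including action elimination (Even-Dar et al., 2006), exploration by policy covers (Du et al., 2019), and telescoping value differences. Parts (b) and (c) of Theorem 3.5 modify the aliased combination lock (Krishnamurthy et al., 2016). Part (a) borrows from interactive proofs the idea of replacing a claim about a polynomial by a claim at a random point of a line (Lund et al., 1992; Goldwasser et al., 2008).

## 7 Conclusion

With restarts and without revisits, a policy that is optimal in all rewirings can be matched in polynomial time, however small its action gaps are. The guarantee degrades linearly in the rewiring regret. Removing either assumption makes the sample complexity superpolynomial.

Two limitations remain. First, our exponents are large, and we do not know the best possible coefficient of $\eta$. Second, a rewire-robust environment may have several optimal policies, none of which is optimal in every rewiring. Theorem 3.4 still applies there, but its error term need not vanish. Whether all such environments can be learned efficiently under Assumptions 3.1 and 3.2 is open.

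# Appendix

## A Technical lemmas

**Lemma A.1.** *Under Assumption 3.1, let $\pi$ be reactive and $G=\mathcal Z_\pi$.*

1. *From any entrance distribution of a feature in $G$, the policy $\pi$ stays in $G$ in every rewiring.*
2. *For every rewiring $\mathcal R$ and every $\mu$ at a feature of $G$, $\;V^\star_{\mathcal R}(\mu)\le V^\pi_{\mathcal R}(\mu)+n\eta(\pi)|\mu|$.*
3. *$\eta(\pi)=0$ if and only if $\pi$ is an optimal reactive policy in every rewiring.*

*Proof.* (1) Let $z\in G$ and $P(y\mid\alpha,\pi(z))>0$ for some $\alpha\in\mathcal S_z$. Take a rewiring in which $\pi$ visits $z$, and wire all edges into $z$ to $\alpha$. The probability of reaching $z$ is unchanged, so $y\in G$.

(2) Let $\eta_1\le\eta(\pi)$ be the supremum in Definition 3.3 restricted to policies $\pi'$ that agree with $\pi$ on $G\setminus\{z\}$. We prove the bound with $\eta_1$ in place of $\eta(\pi)$.

Fix $\mathcal R$, and define backward
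$$v(y)=\begin{cases}\max_{\alpha\in\mathcal S_y}V^\pi_{\mathcal R}(\alpha)&y\in G,\\ \max_{\alpha\in\mathcal S_y,\,a}\bigl\{r(\alpha,a)+\sum_wP(w\mid\alpha,a)v(w)\bigr\}&y\notin G.\end{cases}$$
Let $\alpha_y$, and $a_y$ for $y\notin G$, be maximizers. Obtain $\mathcal R'$ from $\mathcal R$ by wiring each edge $(z,a,y)$ with an endpoint outside $G$ to $\alpha_y$. By part 1, the values of $\pi$ on $G$ do not change.

Put $\Psi(\mu)=V^\pi_{\mathcal R}(\mu)$ on $G$, and $\Psi(\mu)=|\mu|v(y)$ at $y\notin G$. Consider one visit in $\mathcal R$ from $\alpha\in\mathcal S_z$ with action $a$. Add its expected reward to the values of $\Psi$ on the resulting entrance measures.

- If $z\notin G$, the total is at most $v(z)=\Psi(\alpha)$.
- If $z\in G$, the total is the value in $\mathcal R'$ of the policy that plays $a$ at $z$, follows $\pi$ on the rest of $G$, and plays $a_y$ at $y\notin G$. It is therefore at most $\Psi(\alpha)+\eta_1$.

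Summing these conditional inequalities over at most $n$ visits proves the bound.

(3) If $\eta(\pi)=0$, take $z=1$ in Definition 3.3. Conversely, let $\pi$ be optimal in every rewiring, and suppose that $\mathcal R,z,\alpha,\pi'$ witness $\eta_1>0$.

Take a rewiring in which $\pi$ visits $z$. Wire its edges into $z$ to $\alpha$, and use $\mathcal R$ for the edges out of features $w\ge z$. The policies $\pi$ and $\pi'$ behave identically unless $z$ is visited, which has positive probability. Thus $\pi'$ has the larger return, a contradiction. Hence $\eta_1=0$, and the proof of part 2 gives $\eta(\pi)=0$. ∎

**Lemma A.2.** *With $\operatorname{poly}(M,1/\tau,\log(1/\delta))$ episodes and operations, all estimates in a run of Algorithm 1 are within $\gamma$ of their true values with probability at least $1-\delta$.*

*Proof.* While the estimates are accurate, there are $O(Mn^3)$ rounds, and each computes $\operatorname{poly}(M,1/\tau)$ numbers. Use fresh samples in every round.

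Each number is built from polynomially many expectations of an indicator, or of an indicator times the reward of at most $n$ visits. These variables have second moment at most $n^2$. They are observed by running a known policy from a restart distribution, a normalized heavy measure, or an average of two of these. Rejection sampling from a heavy measure succeeds with probability at least $\gamma$. The median of means estimates each expectation to within $\xi$, with failure probability $\delta'$, from $O(n^2\xi^{-2}\log(1/\delta'))$ samples. For the transitions of models we use empirical frequencies, so that they define an MDP.

The required numbers are obtained by sums, maxima, and recursions of depth at most $n$. Each exact recursion step is $1$-Lipschitz in the previously computed values in the maximum norm, because the probabilities involved sum to at most $1$. All values are $O(M)$. Errors therefore accumulate additively, and total at most $\operatorname{poly}(M)\,\xi$.

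Choose $\xi=\gamma/\operatorname{poly}(M)$ and apply a union bound. Abort any run that exceeds its polynomial budget. ∎

## B Proof of Theorem 3.5

Each family has a parameter $\ell$ and a uniformly random secret $s$. We couple its members with a *null* environment that does not depend on $s$ and pays no reward. In each case, we show that an episode of the null run gives rise to a discrepancy with probability at most $2^{1-\ell}$, averaged over $s$.

Suppose a learner uses $K$ episodes, and regard the execution of its output as one more. Its expected return, averaged over $s$, is then at most $(K+1)2^{1-\ell}$. A return of $1/8$ therefore requires $K\ge2^{\ell-4}-1$.

### (a) No restarts

**Construction.** Let $m\ge2$, $\ell=2^m$, and $H=8\ell^3$. Let $\mathbb F$ be a field whose size $q$ is a power of two with $16mH\le q<32mH$. The secret $s$ is a multilinear polynomial over $\mathbb F$ in $m$ variables with $s(0)=0$. These polynomials form a space of dimension $\ell-1$. A *claim* $(x,v)\in\mathbb F^m\times\mathbb F$ is *true* if $v=s(x)$.

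The features are:

- *checkpoints* $(j,x,v)$, for $0\le j\le H$;
- *questions* $(j,i,x,v,w)$, for $0\le j<H$, $1\le i\le\ell$, and $w\in\mathbb F^m$;
- a goal, which pays $1$ on entry and then terminates.

The episode starts at the checkpoint $(0,0,0)$. A checkpoint of stage $j<H$ leads to question $1$ of that stage, with the same claim and a uniform direction $w$. A checkpoint of stage $H$ leads to the goal if its claim is true, and terminates otherwise.

At a question, the action specifies a univariate polynomial $g$ of degree at most $m$ with $g(0)=v$. There are $A=q^m$ such answers. The answer is *correct* if $g(t)=s(x+tw)$ identically in $t$.

With probability $1/(\ell-i+1)$, the stage then ends. The next checkpoint is $(j+1,x+tw,g(t))$, with $t$ uniform in $\mathbb F\setminus\{0\}$. Otherwise, question $i+1$ follows, with the same claim and a fresh uniform direction. The index of the last question of a stage is thus uniform on $\{1,\dots,\ell\}$.

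The only hidden information is one bit at each question. It is on if the claim is true and all earlier answers in the stage were correct. If the bit is off at question $\ell$, the episode terminates there with probability $1/(8\ell)$.

We keep only reachable states. Assumption 3.1 holds, and $nA=2^{O(m^2)}$. Let $\pi$ answer correctly whenever the claim is true. Then $J(\pi)=1$.

**Robustness.** Fix a generalized rewiring. It can alter the bit only at questions with true claims, since every other feature has one state.

Put $\iota=1/(8\ell^2)$. For $j<H$, let $\bar v_j$ be the average value of $\pi$ over the true checkpoints of stage $j+1$, and put $\bar v_H=1$. The point $x+tw$ is uniform and independent of the index of the last question. Hence the value of $\pi$ at any true checkpoint of stage $j$ lies in $[(1-\iota)\bar v_j,\bar v_j]$. In particular, $\bar v_j\ge(1-\iota)\bar v_{j+1}>0$.

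We prove two statements by backward induction on $j$.

1. The policy $\pi$ is optimal from every state of stage $j$ with a true claim, and incorrect answers there are strictly worse.
2. From a false checkpoint of stage $j$, no policy earns more than $(H-j)(4m/q)\,\bar v_j\le\bar v_j/4$.

Both are clear for $j=H$. For the inductive step, note that an incorrect answer agrees with $s(x+tw)$ for at most $m$ values of $t$. It therefore yields a true claim with probability at most $2m/q$.

At a question with a true claim, $\pi$ earns at least
$$\Bigl(1-\frac1{8\ell}\Bigr)(1-\iota)\,\bar v_{j+1}\ \ge\ \Bigl(1-\frac1{4\ell}\Bigr)\bar v_{j+1}.$$
After an incorrect answer, the stage ends immediately with probability at least $1/\ell$. The continuation is then worth at most $(2m/q+1/4)\bar v_{j+1}\le\bar v_{j+1}/2$. Otherwise it is worth at most $\bar v_{j+1}$. An incorrect answer thus earns at most $(1-\frac1{2\ell})\bar v_{j+1}$, which proves statement 1.

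From a false checkpoint, all answers are incorrect and the bit is off. Its value is at most
$$\frac{2m}q\,\bar v_{j+1}+(1-\iota)(H-j-1)\frac{4m}q\,\bar v_{j+1}\ \le\ (H-j)\frac{4m}q\,\bar v_j,$$
which proves statement 2.

The policy $\pi$ visits every question with a true claim with positive probability. In every generalized rewiring, including $\mathcal E$ itself, the optimal policies are therefore exactly those that answer all these questions correctly.

**Hardness.** In the null environment, the bit is always off and the goal is never reached. A discrepancy requires either reaching stage $H$ or giving $\ell-1$ correct answers at the start of some stage. The first event has probability $(1-\iota)^H\le e^{-\ell}$.

For the second, fix a stage and draw its directions in advance. Correct answers prescribe the values of $s$ at the independent uniform points $x+w_1,\dots,x+w_{\ell-1}$. The null run is independent of $s$. Given the run, these values are all right with probability at most $q^{-R}$, where $R$ is the rank of the $\ell-1$ evaluation functionals.

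Before each point is drawn, the rank is below $\ell-1$. Some nonzero polynomial in our space therefore vanishes at all earlier points. A nonzero polynomial of total degree at most $m$ vanishes at a uniform point with probability at most $m/q$ (Schwartz, 1980). Thus each point raises the rank with conditional probability at least $1-m/q$, and
$$\mathbb E\,q^{-R}\le\Bigl(\frac{m+1}q\Bigr)^{\ell-1}\le(8H)^{1-\ell}\le\frac{2^{-\ell}}H .$$
Summing over stages, a discrepancy has probability at most $e^{-\ell}+2^{-\ell}\le2^{1-\ell}$. Since $\ell=2^m=\exp(\Omega(\sqrt{\log(nA)}))$, part (a) follows.

### (b) Revisits

**Construction.** There are features $1,\dots,\ell$, with $\ell\ge2$, and a goal as before. The secret is $s\in\{0,1\}^\ell$, and $s_i$ is the *correct* action at feature $i$. Hidden states are *good*, *bad*, or *returning*, and we again keep only reachable states.

With probability $1/2$, the episode starts in the good state of feature $1$. Otherwise it starts in the bad state of a uniformly random feature. Restarts use the bad states.

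Let $\zeta=8^{-\ell}$. At feature $i$, the correct action jumps to the goal with probability $\zeta^i$. If there is no jump, the episode terminates with probability $1/(4\ell)$. Otherwise:

- A good or bad state at $i<\ell$ moves to $i+1$. The new state is good if the old one was good and the action was correct, and bad otherwise.
- At feature $\ell$, the good state with the correct action moves to the returning state of $\ell-1$. All other cases terminate.
- A returning state with the correct action moves to the returning state of $i-1$, or to the goal if $i=1$. With the incorrect action, it terminates.

The policy $s$ has return at least $\frac12(1-\frac1{4\ell})^{2\ell}\ge\frac14$.

**Robustness.** Fix a generalized rewiring and a reactive policy that is incorrect at $i$. Once at $i$, this policy can never move below $i$. It can reach the goal only by a jump from a feature above $i$. It makes at most $4\ell$ moves in expectation, so its value from any state of $i$ is at most $4\ell\zeta^{i+1}<\zeta^i$. The policy $s$ earns at least $\zeta^i$ from that state.

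Couple the two policies until they first disagree. This happens with positive probability, since every feature $i$ can be the initial one. Hence $s$ is the unique optimal policy in every generalized rewiring, up to the irrelevant action at the goal.

**Hardness.** In the null environment, all states are bad and there are no jumps. A discrepancy requires a jump, which has probability at most $\ell\zeta\le2^{-\ell}$, or that the learner plays the entire sequence $s$, which has probability at most $2^{-\ell}$. This proves (b).

### (c) Weaker robustness

Modify (b) by deleting the returning states and redirecting the move out of feature $\ell$ to the goal. Assumption 3.1 now holds, and the hardness argument is unchanged. The policy $s$ earns at least $1/4$, whereas a reactive policy with an incorrect action earns at most $\ell\zeta$. So $s$ is optimal.

In a quasi-Markov rewiring, both actions at $i<\ell$ have the same continuation value $v<1$ when no jump occurs. The correct action is strictly better, since $\zeta^i+(1-\zeta^i)v>v$. At feature $\ell$, only the correct action has positive value. Thus every optimal policy of every quasi-Markov rewiring agrees with $s$, and the environment is $\pi_{\mathrm b}$-rewire-robust for every behavior policy. ∎
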